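# Mesh dependence of the Crank–Nicolson sampler in the current status continuous mark model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the preconditioned Crank–Nicolson sampler that Jongbloed, van der Meulen and Pang use with a graph-Laplacian histogram prior in the current status continuous mark model. We fix the data and the prior variance parameter $\tau$, take $m\times m$ bins, and ask whether the sampler is independent of the mesh. With a fixed step size, the acceptance rate and the mixing time from the prior are stable in $m$ if and only if $\tau<4\pi$, while the spectral gap tends to zero at least polynomially for every $\tau$. Our main result is that the optimally tuned sampler has relaxation time $m^{\lambda+o(1)}$, with an explicit exponent that does not depend on the data. The exponent is zero up to $\tau=4\pi$, changes form at $8\pi$ and $16\pi$, and equals one from $32\pi$ on. It is attained by a step size of order $(\log m)^{-1/2}$.

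## 1 Introduction

### 1.1 Problem formulation

In the current status continuous mark model, a subject with event time $X$ and mark $Y$ is inspected once, at an independent time $T$. Only $T$ and $Z=Y\mathbf 1_{\{X\le T\}}$ are recorded. Jongbloed, van der Meulen and Pang (2019), henceforth JMP, estimate the law of $(X,Y)$ by a random histogram. Under their logistic-normal graph-Laplacian (LNGL) prior, the bin probabilities are the softmax of a Gaussian Markov field on the grid. They take many small bins and sample with the preconditioned Crank–Nicolson (pCN) scheme. In their experiments the acceptance rate remains stable as the number of bins grows.

Such stability is usually explained by the posterior having a density with respect to a Gaussian measure on a function space. Here, however, the Gaussian field does not converge to a function, and each observed mark concerns a single row of bins. We therefore ask how, for fixed data, the efficiency of the sampler depends on the number of bins.

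### 1.2 Related literature

The nonparametric maximum likelihood estimator in this model is inconsistent (Maathuis and Wellner 2008). JMP prove a posterior contraction rate, and assess their sampler numerically.

For the pCN scheme we refer to Cotter et al. (2013). Dimension-independent spectral gaps are proved by Hairer, Stuart and Vollmer (2014), Andrieu et al. (2024) and Kim and Rao (2026), under regularity conditions on the log-likelihood. Theorem 3.3(iii) below shows that no such result can apply here. Chen et al. (2018) observe dimension robustness for graph-Laplacian priors and conjecture that a continuum limit explains it. Bandeira et al. (2023) find free energy barriers for pCN when the sample size grows with the dimension. The barrier found here is already present for one observation.

The field in the LNGL-prior is a discrete Gaussian free field, whose limit is known in spatial statistics as the de Wijs process (Besag and Mondal 2005). Its exponential is a discrete multiplicative chaos (Kahane 1985; Rhodes and Vargas 2014). The value $4\pi$ corresponds to Kahane's critical parameter on a line, and $8\pi$ to the freezing transition in the plane (Biskup and Louidor 2018). These works concern the random measure itself rather than algorithms for sampling.

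We decompose the posterior as a mixture, in the spirit of Madras and Randall (2002), Ge, Lee and Risteski (2018) and Qin (2026). Our work lies in finding the exact order of the overlap between the components, and a matching bottleneck.

### 1.3 Contribution

We determine the exponent of the optimal relaxation time for every $\tau$, and give a tuning rule that attains it. For a fixed step size, we prove the observation of JMP when $\tau<4\pi$ and show that it fails when $\tau\ge4\pi$.

Informally, the mechanism is as follows. Put $\gamma=\sqrt{\tau/(2\pi)}$ and measure heights in units of $\gamma\log m$. Conditioning on an event in a bin raises the field there to height $\min(\gamma,2)$. The highest peak that the prior itself produces along a row has height $\sqrt2$. If $\gamma<\sqrt2$, the new peak is hidden among many others. If $\gamma>\sqrt2$, the field reveals the unobserved event time. To change that time substantially, the chain must grow a second peak before losing the first, and $\lambda$ is the cost of doing so.

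### 1.4 Outline

Section 2 specifies the likelihood, prior and sampler. Section 3 states the results and reduces the main theorem to three lemmas, which are proved in Section 4. Section 5 treats fixed step sizes. Estimates for the Gaussian field are in the appendix.

### 1.5 Notation

Throughout, $m$ is sufficiently large. We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. We write $u\preceq v$ if $u\le m^{o(1)}v$, and $u\approx v$ if also $v\preceq u$. Constants and $o(1)$ terms may depend on $\tau$ and the data. They are uniform in bins, sets of bins and test functions. Except in Theorem 3.3 and its proof, they are also uniform in the tuning parameter $\rho$.

## 2 Likelihood, prior and sampler

### 2.1 Likelihood

Divide $[0,1]^2$ into $m\times m$ equal bins. We identify bins with their centres and call the set of bins $V$. For a probability vector $\theta$ on $V$, put $\theta(A)=\sum_{v\in A}\theta_v$.

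Let the data be $(t_i,z_i)$, $i\le n$, with the mark observed exactly for $i\le k$. For $i\le k$, let $a_i(v)$ be the fraction of bin $v$ to the left of $t_i$ if $v$ is in the row containing $z_i$, and zero otherwise. Put $S_i=\{v:a_i(v)>0\}$. For $i>k$, let $a_i(v)$ be the fraction of bin $v$ to the right of $t_i$. The likelihood is proportional to
$$\mathcal L=\prod_{i=1}^n\theta^Ta_i .$$

### 2.2 Prior specification

Let $L$ be the graph-Laplacian of the nearest-neighbour grid on $V$, and let $\Upsilon=L+m^{-4}I$. The LNGL-prior is
$$H\sim\mu=N(0,\tau\Upsilon^{-1}),\qquad\theta_v=e^{H_v}\Big/\sum_{w\in V}e^{H_w}.$$
Here $\tau$ is a variance parameter, as in the computational section of JMP. The posterior is $d\nu=\mathcal Z^{-1}\mathcal L\,d\mu$, with $\mathcal Z=\int\mathcal L\,d\mu$.

For tuples of bins $x=(x_1,\dots,x_k)\in\prod_iS_i$ and $y=(y_{k+1},\dots,y_n)$, put $\theta_x=\prod_i\theta_{x_i}$ and $a(x)=\prod_ia_i(x_i)$, and similarly for $y$. Then
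$$\mathcal L=\sum_xa(x)\mathcal L_x,\qquad\mathcal L_x=\theta_x\sum_ya(y)\theta_y .$$
We extend $\nu$ to the joint law $\mathcal Z^{-1}a(x)a(y)\theta_x\theta_y\,\mu(dH)$ of $H$ and the latent bins $(\mathbf x,\mathbf y)$.

### 2.3 The sampler

For $\rho\in[0,1)$, the pCN kernel $P$ proposes $H^\circ=\rho H+\sqrt{1-\rho^2}\,\xi$, with $\xi\sim\mu$ independent of $H$. It accepts with probability $1\wedge(\mathcal L^\circ/\mathcal L)$. A circle denotes evaluation at $H^\circ$, and $\mathbb E,\mathbb P$ without subscript refer to $H\sim\mu$. The stationary acceptance rate, Dirichlet form and spectral gap are
$$\mathrm{Acc}=\frac{\mathbb E[\mathcal L\wedge\mathcal L^\circ]}{\mathcal Z},\qquad\mathcal E(f)=\frac{\mathbb E[(\mathcal L\wedge\mathcal L^\circ)(f-f^\circ)^2]}{2\mathcal Z},\qquad\mathrm{Gap}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\nu f}.$$
The proposal operator is positive semidefinite. So is $P$, as follows from $\mathcal L\wedge\mathcal L^\circ=\int_0^\infty\mathbf 1_{\{\mathcal L>t\}}\mathbf 1_{\{\mathcal L^\circ>t\}}\,dt$. Hence $\mathrm{Gap}\le1$, and $1/\mathrm{Gap}$ is the relaxation time.

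## 3 Behaviour under mesh refinement

**3.1 Assumption.** The data and $\tau>0$ are fixed. All $t_i$ lie in $(0,1)$, we have $k\ge1$, and $z_1,\dots,z_k$ are distinct points of $(0,1)$.

This assumption is in force throughout. With $\gamma=\sqrt{\tau/(2\pi)}$, define
$$\lambda=\begin{cases}0,&\tau\le4\pi,\\ (\gamma-\sqrt2)^2/2,&4\pi\le\tau\le8\pi,\\ (2-\sqrt2)\gamma-1,&8\pi\le\tau\le16\pi,\\ 1-(4-\gamma)^2/4,&16\pi\le\tau\le32\pi,\\ 1,&\tau\ge32\pi.\end{cases}$$

**3.2 Theorem.** *As $m\to\infty$,*
$$\sup_{\rho\in[0,1)}\mathrm{Gap}=m^{-\lambda+o(1)}.$$
*There is a constant $c_1>0$ such that, for each $c\in(0,c_1]$, the choice $\rho=1-c/\log m$ attains this exponent.*

For a step size that is not adapted to the mesh, we have the following.

**3.3 Theorem.** *Fix $\rho\in[0,1)$.*

*(i) If $\tau<4\pi$, then $\mathrm{Acc}\gtrsim1$. Moreover, there are $C,\kappa>0$, independent of $m$, such that $\|\mu P^r-\nu\|_{TV}\le Cr^{-\kappa}$ for all $r\ge1$.*

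*(ii) If $\tau\ge4\pi$, then $\mathrm{Acc}\to0$, and $\|\mu P^r-\nu\|_{TV}\to1$ for each fixed $r$. If $\tau>4\pi$, then $\mathrm{Acc}\preceq m^{-c(1-\rho)k}$, where $c>0$ depends only on $\tau$.*

*(iii) For every $\tau>0$, $\mathrm{Gap}\preceq m^{-k\min(1,\,2-2\rho)}$.*

Thus the loss with a fixed step size grows with the number of observed marks, whereas $\lambda$ does not. Theorem 3.2 rests on three lemmas.

**3.4 Lemma.** *For all $f\in L^2(\nu)$, $\ \mathrm{Var}_\nu f\preceq m^\lambda\,\mathbb E_\nu\mathrm{Var}_\nu(f\mid\mathbf x,\mathbf y)$.*

**3.5 Lemma.** *There is a constant $c_1>0$ such that, if $1-\rho\le c_1/\log m$, then $\mathcal E(f)\gtrsim(1-\rho)\,\mathbb E_\nu\mathrm{Var}_\nu(f\mid\mathbf x,\mathbf y)$ for all $f\in L^2(\nu)$.*

**3.6 Lemma.** *If $\tau>4\pi$, there is a function $\psi:S_1\to[0,1]$ such that $f=\mathbb E_\nu[\psi(\mathbf x_1)\mid H]$ satisfies, uniformly in $\rho$,*
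$$\mathrm{Var}_\nu f\succeq1,\qquad\mathcal E(f)\preceq m^{-\lambda},\qquad\mathbb E_\nu\mathrm{Var}_\nu(\psi(\mathbf x_1)\mid H)\preceq m^{-\lambda}.$$

Lemmas 3.4 and 3.5 give the lower bound in Theorem 3.2. Lemma 3.6 gives the upper bound if $\lambda>0$, and otherwise we use $\mathrm{Gap}\le1$.

**3.7 Remark.** The slowdown affects ordinary posterior means. By Jensen's inequality for the spectral measure, ergodic averages of the bounded function $f$ in Lemma 3.6 have asymptotic variance at least $(\mathrm{Var}_\nu f)^2/\mathcal E(f)\succeq m^\lambda$, for every $\rho$.

**3.8 Remark.** The exponent is a property of the posterior. In the non-centred coordinates $\chi=(\Upsilon/\tau)^{1/2}H$, the best constant in $\mathrm{Var}_\nu f\le C\,\mathbb E_\nu|\nabla_\chi f|^2$ is $m^{\lambda+o(1)}$. The upper bound follows from Lemma 3.4 and the Brascamp–Lieb inequality, since $\log(\theta_x\theta_y)$ is concave.

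For the lower bound, take $f$ from Lemma 3.6. The derivatives $\partial f/\partial H_v$ sum to zero, and their $\ell_1$-norm is at most $\mathrm{Var}_\nu(\psi(\mathbf x_1)\mid H)^{1/2}$. By (C4) below, $|\nabla_\chi f|^2\lesssim\log m\cdot\mathrm{Var}_\nu(\psi(\mathbf x_1)\mid H)$. If $\lambda=0$, take instead $f=\sum_vH_v$, which has the same law under $\mu$ and $\nu$.

## 4 Proof of lemmas

### 4.1 Preliminaries

Define
$$g=\gamma\wedge2,\quad Q=\frac2g+\frac g2,\quad b=\gamma\wedge\frac Q2,\quad\beta=b(Q-b),\quad\alpha=g\wedge\Big(\sqrt2\vee\frac\gamma2\Big).$$
Let $\zeta=1+\gamma^2/2$ if $\gamma\le\sqrt2$, and $\zeta=\sqrt2\gamma$ otherwise. Then $b\le g$ and $\max(2b,g,\alpha)\le Q$. Also $\beta\ge1$, strictly if $\gamma<2$. Direct substitution gives
$$gQ-g^2/2=2,\qquad(\gamma-g)(Q-g)=(\gamma-b)(Q-2b)=0,\tag{1}$$
$$\lambda=\gamma(Q-\alpha)+\alpha^2-3+(\zeta-\alpha\gamma)_+ .\tag{2}$$

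Let $h=(H-\bar H)/\gamma$, where $\bar H$ is the average of $H$. Put $M(A)=\sum_{v\in A}e^{\gamma h_v}$, so that $\theta(A)=M(A)/M(V)$.

A *square* $B$ is a block of $N\times N$ bins, with $N\ge1$ and side $d=N/m$. We write $h_B$ for the average of $h$ over $B$, and $M_B(A)=e^{-\gamma h_B}M(A)$. A square is *interior* if its bin centres are at distance at least $c_0d$ from the boundary of $[0,1]^2$. Here $c_0\le1/8$ is a sufficiently small constant depending on the data. For two squares, put $D(B,B')=d\vee d'\vee\mathrm{dist}(B,B')$.

Number the bins of $S_i$ from the left. For $0\le j\le\log_2|S_i|$, let $I_{ij}$ consist of those with number in $(2^{-j-1}|S_i|,\,2^{-j}|S_i|]$. Choose an interior square $B_{ij}$ having $I_{ij}$ as a row. Its side is $d_{ij}=N_{ij}/m\asymp2^{-j}$. Fix also an interior square $B_*$ of side $\asymp1$ to the right of all $t_i$. Then $\theta^Ta_i\ge\theta(B_*)$ for $i>k$.

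Lemma A.1 gives the following estimates for all squares $B,B'$, including single bins.

* **(C1)** If $B$ is interior and $v\in B$, then $\mathrm{Cov}(h_v-h_B,h_{B'})=\log_+\big(d/D(v,B')\big)+O(1)$.
* **(C2)** $\mathrm{Cov}(h_{B_{ij}},h_{B'})=2\log\big(1/D(B_{ij},B')\big)+O(1)$.
* **(C3)** If $|v-w|\gtrsim1$ for some $v\in B$ and $w\in B'$, then $\mathrm{Cov}(h_B,h_{B'})=O(1)$.
* **(C4)** $\mathrm{Var}\,h_B\le4\log(1/d)+O(1)$. If $B$ is at distance $\gtrsim1$ from the boundary, then $\mathrm{Var}\,h_B=\log(1/d)+O(1)$.

Covariances between $h$ and $h^\circ$ are these covariances multiplied by $\rho$. If boundedly many jointly Gaussian variables $G_l$ have bounded pairwise covariances, then $\mathbb E\prod_le^{G_l}\asymp\prod_l\mathbb Ee^{G_l}$. We call this *factorisation*. By (C3), it applies to variables attached to different $S_i$.

For an interior square $B$, put
$$A_B=1\wedge(d^Qe^{h_B})^\gamma,\qquad R_B=\frac{m^{\gamma Q}}{M(V)}\vee\frac{N^{\gamma Q}}{M_B(B)}.$$
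For $I\subset B$ we have $\theta(I)=M(I)/M(V)\le M(I)/M(B)$, and hence
$$\theta(I)\le R_BA_BN^{-\gamma Q}M_B(I).\tag{3}$$
For $0<c\le s\le\gamma$, subadditivity of fractional powers now gives
$$\theta(I)\le\theta(I)^{s/\gamma}\le R_B^{s/\gamma}\,T(I;c,s),\qquad T(I;c,s)=d^{cQ}N^{-sQ}\sum_{v\in I}e^{ch_B+s(h_v-h_B)}.\tag{4}$$
We use $T$ only for $I\subset I_{ij}$ and $B=B_{ij}$. By (C1) and (C2),
$$\mathbb E\,T(I;c,s)\asymp|I|\,d^{c(Q-c)}N^{s^2/2-sQ}.\tag{5}$$

We have $M(V)\ge M(B_*)$ and $\mathrm{Var}\,h_{B_*}\lesssim1$. By Lemma A.2(iv), for any $\varepsilon,K>0$, all $R_B$ are therefore at most $m^\varepsilon$ outside an event of probability $m^{-K}$. Consequently, **we may omit $R_B$ when proving that the mean of a bounded variable is $\preceq$ a quantity of polynomial order.**

For $v\in I_{ij}$ put $\omega(v)=d_{ij}^\beta N_{ij}^{-2}$, and let $\omega(x)=\prod_i\omega(x_i)$.

**4.1 Lemma.** *(a) We have $\mathbb E\mathcal L_x\approx\mathbb E\theta_x\approx\omega(x)$ and $\mathcal Z\approx m^{-k}$.*

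*(b) If $x_i\in I_{ij}$, $w\in I_{ij'}$ and $|j-j'|\in\{2,3\}$, then*
$$\mathbb E\Big[\mathcal L_x\,\frac{\theta_w}{\theta(I_{ij}\cup I_{ij'})}\Big]\succeq\omega(x)\,N_{ij}^{-1-\lambda}.$$

*Proof.* **Step 1: the upper bound in (a).** Apply (4) to $I=\{x_i\}$ with $(c,s)=(b,g)$. Factorisation, (5) and (1) give $\mathbb E\mathcal L_x\le\mathbb E\theta_x\preceq\omega(x)$.

**Step 2: the lower bound in (a).** Write $B_i,N_i,d_i$ for the quantities attached to the interval containing $x_i$, and put
$$G=\sum_{i\le k}\{bh_{B_i}+g(h_{x_i}-h_{B_i})\}.$$
Let $\mathbb P_x$ have density $e^{G-\mathrm{Var}\,G/2}$ with respect to $\mathbb P$. Under $\mathbb P_x$, we have $h=h'+\varphi$, where $h'$ has the prior law and $\varphi(v)=\mathrm{Cov}(G,h_v)$. With $r_i=|v-x_i|\vee m^{-1}$, (C1)–(C3) give
$$e^{-\mathrm{Var}\,G/2}\asymp\prod_id_i^{b^2}N_i^{-g^2/2},\qquad\varphi(v)=\sum_i\Big\{2b\log\frac1{r_i\vee d_i}+g\log_+\frac{d_i}{r_i}\Big\}+O(1).\tag{6}$$

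Say that an inequality holds *typically* if, for each $\varepsilon>0$, it holds up to a factor $m^\varepsilon$ with $\mathbb P_x$-probability tending to one, uniformly in $x$. Under $\mathbb P_x$, the mean and variance of $G$ both equal $\mathrm{Var}\,G\lesssim\log m$. So if a nonnegative variable $\Phi$ is typically at least a number $\Phi_0$, then
$$\mathbb E\Phi=\mathbb E_x\big[e^{-G+\mathrm{Var}\,G/2}\,\Phi\big]\succeq e^{-\mathrm{Var}\,G/2}\,\Phi_0 .\tag{7}$$

With $r=\min_ir_i$, we have $-O(1)\le\varphi\le Q\log(1/r)+O(1)$. Split $V$ into $O(\log m)$ parts according to the dyadic range of $r$. Each part lies in $k$ squares of side $O(r)$. By Lemma A.2(iii) and a union bound, the parts typically all contribute at most $(mr)^{\gamma Q}r^{-\gamma Q}$ to $M(V)$. Using also Lemma A.2(iv) and $\mathrm{Var}\,h_{x_i}\lesssim\log m$, we find that typically
$$M(V)\le m^{\gamma Q},\qquad\theta(B_*)\ge1,\qquad\theta_{x_i}\ge d_i^{\gamma(Q-2b)}N_i^{\gamma(g-Q)}.\tag{8}$$
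By (1), $b^2+\gamma(Q-2b)=\beta$ and $\gamma(g-Q)-g^2/2=-2$. Thus (6)–(8) give $\mathbb E\mathcal L_x\succeq\omega(x)$.

Finally,
$$\sum_{v\in I_{ij}}a_i(v)\omega(v)\asymp\sum_{v\in I_{ij}}\omega(v)\asymp m^{-1}d_{ij}^{\beta-1}.\tag{9}$$
As $\beta\ge1$, summing over $j$ gives $\mathcal Z\approx m^{-k}$.

**Step 3: part (b).** Write $N=N_{ij}$, $d=d_{ij}$ and $J=I_{ij}\cup I_{ij'}$. Replace the $i$-th term of $G$ by
$$bh_{B_{ij}}+\alpha(h_{x_i}-h_{B_{ij}})+\alpha(h_w-h_{B_{ij'}}).$$
Since $|x_i-w|\asymp d$, these three variables have bounded pairwise covariances. The bounds on $\varphi$ remain valid if $r$ now denotes the distance to $\{x_1,\dots,x_k,w\}$, truncated below at $1/m$. Step 2 therefore applies, with two changes: $N^{-g^2/2}$ in (6) becomes $N^{-\alpha^2}$, and $N^{\gamma(g-Q)}$ in (8) becomes $N^{\gamma(\alpha-Q)}$.

On $J$ we have $e^{\gamma\varphi}\asymp d^{-2b\gamma}(d/r)^{\alpha\gamma}$. Split $J$ dyadically in $r$ and apply Lemma A.2(iii) to rows. Typically,
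$$M(J)\le d^{-2b\gamma}\max_{1/m\le r\le d}(mr)^\zeta(d/r)^{\alpha\gamma}=d^{-2b\gamma}N^{\zeta\vee\alpha\gamma},\qquad e^{\gamma h_w}\ge d^{-2b\gamma}N^{\alpha\gamma}.$$
So typically $\theta_w/\theta(J)\ge N^{-(\zeta-\alpha\gamma)_+}$. By (2), the total power of $N$ in (7) is now $-3-\lambda$ instead of $-2$. $\square$

### 4.2 Proof of Lemma 3.4

The proof has three steps. We first compare latent bins on nearby scales, then connect all scales, and finally treat the observations without a mark.

Let $\pi_i$ be the probability on $S_i$ proportional to $a_i\omega$, and let $\pi=\bigotimes_i\pi_i$. By Lemma 4.1(a), $\nu(\mathbf x=x)\approx\pi(x)$. Put $\bar f(x)=\mathbb E_\nu[f\mid\mathbf x=x]$ and $\mathcal V=\mathbb E_\nu\mathrm{Var}_\nu(f\mid\mathbf x)$.

**Step 1.** Fix $i$ and intervals $I=I_{ij}$, $I'=I_{ij'}$ with $|j-j'|\in\{2,3\}$. For $x$ with $x_i\in I$ and for $w\in I'$, let $x'$ be $x$ with $x_i$ replaced by $w$. Define
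$$K(x,w)=\frac{a(x)\mathcal L_x}{\mathcal Z}\cdot\frac{a_i(w)\theta_w}{\theta(I\cup I')}.$$
The sum of $K$ over $w$ is at most $a(x)\mathcal L_x/\mathcal Z$. Its sum over $x_i$ is at most $a(x')\mathcal L_{x'}/\mathcal Z$. Since
$$(\bar f(x)-\bar f(x'))^2\le2(f-\bar f(x))^2+2(f-\bar f(x'))^2,$$
we obtain $\sum_{x,w}\mathbb E[K(x,w)]\,(\bar f(x)-\bar f(x'))^2\le4\mathcal V$. Now use Lemma 4.1(b) and $a_i(w)/N_{ij}\asymp\pi_i(w\mid I')$ to get
$$\sum_{x:\,x_i\in I}\ \sum_{w\in I'}\pi(x)\,\pi_i(w\mid I')\,(\bar f(x)-\bar f(x'))^2\preceq m^\lambda\mathcal V.\tag{10}$$

**Step 2.** Join each index $j$ to $0$ by a path with steps of size 2 or 3. For $j\ge2$ take a decreasing path, and for $j=0,1$ take $(0,2,0)$ and $(1,3,0)$. By (9), $\pi_i(I_{ij})\lesssim\pi_i(I_{il})$ for every $l$ on the path from $j$.

Along each path draw independent bins with laws $\pi_i(\cdot\mid I_{il})$. The variance of a function $u$ under $\pi_i$ is at most its mean squared difference from $u$ at an independent bin with law $\pi_i(\cdot\mid I_{i0})$. The Cauchy–Schwarz inequality along the paths thus gives
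$$\mathrm{Var}_{\pi_i}u\lesssim(\log m)^2\sum_{|j-j'|\in\{2,3\}}\ \sum_{v\in I_{ij},\,w\in I_{ij'}}\pi_i(v)\,\pi_i(w\mid I_{ij'})\,(u(v)-u(w))^2 .$$
By the Efron–Stein inequality for $\pi$ and (10), $\mathrm{Var}_\nu\bar f(\mathbf x)\preceq\mathrm{Var}_\pi\bar f\preceq m^\lambda\mathcal V$. Hence
$$\mathrm{Var}_\nu f\preceq m^\lambda\mathcal V.\tag{11}$$
This completes the proof if $n=k$.

**Step 3.** We first show that, for all $x,y,y'$,
$$\mathbb E[\theta_x\theta_y\theta_{y'}]\ \mathbb E[\theta_x]\gtrsim\mathbb E[\theta_x\theta_y]\ \mathbb E[\theta_x\theta_{y'}].\tag{12}$$
The matrix $\Upsilon_0=\Upsilon-m^{-6}\mathbf 1\mathbf 1^T$ annihilates constants and agrees with $\Upsilon$ on their orthogonal complement. Integrate out the constant direction, as in David et al. (2016). For any bins $v_1,\dots,v_l$, this gives
$$\int_{\mathbb R^V}\exp\Big(-\frac{H^T\Upsilon_0H}{2\tau}+\sum_{i\le l}H_{v_i}-\sum_ve^{H_v}\Big)dH=C_m\,\Gamma(l)\ \mathbb E\prod_{i\le l}\theta_{v_i},$$
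where $C_m$ does not depend on $l$ or the bins.

The off-diagonal second derivatives of the exponent are nonnegative. By the FKG inequality (Karlin and Rinott 1980), increasing functions are therefore nonnegatively correlated under the normalised integrand. Take $(v_1,\dots,v_l)=x$ and the functions $\exp\sum_iH_{y_i}$ and $\exp\sum_iH_{y_i'}$. This gives (12), with a constant depending only on $n$ and $k$.

Now fix $x$ and put $\bar f(x,y)=\mathbb E_\nu[f\mid\mathbf x=x,\mathbf y=y]$. As $\sum_ya(y)\theta_y\le1$, the argument of Step 1 gives
$$\sum_{y,y'}a(y)a(y')\,\mathbb E[\theta_x\theta_y\theta_{y'}]\,(\bar f(x,y)-\bar f(x,y'))^2\le4\,\mathbb E\mathcal L_x\cdot\mathbb E_\nu\big[\mathrm{Var}_\nu(f\mid\mathbf x,\mathbf y)\mid\mathbf x=x\big].$$
By (12), the left side is at least a constant times
$$\frac{(\mathbb E\mathcal L_x)^2}{\mathbb E\theta_x}\,\mathrm{Var}_\nu\big(\bar f(\mathbf x,\mathbf y)\mid\mathbf x=x\big).$$
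Since $\mathbb E\mathcal L_x\approx\mathbb E\theta_x$, the law of total variance yields $\mathcal V\preceq\mathbb E_\nu\mathrm{Var}_\nu(f\mid\mathbf x,\mathbf y)$. Combine this with (11). $\square$

### 4.3 Proof of Lemma 3.5

We have
$$\mathcal L\wedge\mathcal L^\circ\ge\sum_{x,y}a(x)a(y)\,\big[(\theta_x\theta_y)\wedge(\theta_x^\circ\theta_y^\circ)\big].$$
It thus suffices to show that pCN has gap $\gtrsim1-\rho$ for each target proportional to $e^{-U}\mu$, where $U=-\log(\theta_x\theta_y)$.

We use the following consequence of the isoperimetric inequality of Bakry and Ledoux (1996); see Andrieu et al. (2024, Lemma 5 and Corollary 16). Suppose a kernel is reversible for a density proportional to $e^{-U(\chi)-|\chi|^2/2}$, with $U$ convex. Suppose also that its transition laws from any two points within distance $\delta\le1$ are within total variation distance $1/2$. Then its gap is at least a universal constant times $\delta^2$.

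Our $U$ is convex and nonnegative, and $U(0)=2n\log m$. Hence $U(\rho H)-U(H)\le2n(1-\rho)\log m$. Put $s=\sqrt{1-\rho^2}$ and $\eta=\xi-\bar\xi$, and let $p$ be the softmax of $\rho H$. Using $\log u\le u-1$,
$$\big(U(H^\circ)-U(H)\big)_+\le2nc_1+n\sum_vp_v|e^{s\eta_v}-1|+s\sum_i|\eta_{x_i}|+s\sum_i|\eta_{y_i}|.$$
By (C4), $\mathrm{Var}(s\eta_v)\lesssim c_1$. For small $c_1$, the rejection probability is therefore at most $1/8$ from every state.

In the coordinates $\chi$, the proposal laws from two points within distance $s/2$ are within total variation distance $1/4$. The quoted result applies with $\delta=s/2$. $\square$

### 4.4 Proof of Lemma 3.6

Write $I_j=I_{1j}$. Let $\psi$ equal one on $I_0$ and zero on $I_j$ for $j\ge2$, and interpolate linearly on $I_1$. With $p_v=a_1(v)\theta_v/\theta^Ta_1$, we have $f=\sum_vp_v\psi(v)$. For $\rho\in[0,1]$, define
$$\Delta(\rho)=\mathcal Z^{-1}\,\mathbb E\Big[(\mathcal L\wedge\mathcal L^\circ)\sum_{v,w}p_vp_w^\circ\,(\psi(v)-\psi(w))^2\Big].$$
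Then $2\mathcal E(f)\le\Delta(\rho)$ and $\Delta(1)=2\,\mathbb E_\nu\mathrm{Var}_\nu(\psi(\mathbf x_1)\mid H)$. By Lemma 4.1(a) and (9),
$$\mathrm{Var}_\nu\psi(\mathbf x_1)\ge\nu(\mathbf x_1\in I_0)\,\nu(\mathbf x_1\in I_2)\succeq1 .$$
Since $\lambda>0$, all three claims follow once we show that $\Delta(\rho)\preceq m^{-\lambda}$.

**Step 1: reduction to one row.** For $I,I'\subset S_1$,
$$(\mathcal L\wedge\mathcal L^\circ)\,p(I)\,p^\circ(I')\le\big(\theta(I)\wedge\theta^\circ(I')\big)\Big(\prod_{i=2}^k\theta(S_i)+\prod_{i=2}^k\theta^\circ(S_i)\Big).$$
Bound the last factor by (4) with $(c,s)=(b,g)$. The resulting bound has mean $\preceq m^{-(k-1)}$.

Below we bound $\theta(I)\wedge\theta^\circ(I')$ by a positive combination $F$ of exponentials of Gaussian variables attached to $S_1$. By factorisation and $\mathcal Z\approx m^{-k}$, the contribution of $I\times I'$ to $\Delta(\rho)$ is then
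$$\preceq m\cdot\mathbb EF\cdot\max_{I\times I'}(\psi(v)-\psi(w))^2.\tag{13}$$

Put $s=\alpha/\gamma$ and $q=1\wedge2s$, and define $\eta_N$ by $\eta_N^{\,s}=N^{1+\alpha^2/2-\alpha Q}$. We have $\eta_N^{\,q}=N^{-1-\lambda}$. This follows from (2), using $\alpha=\sqrt2$ if $\gamma\le2\sqrt2$, and $(Q-\alpha)(\gamma-2\alpha)=0$ otherwise. Distinguishing whether $u\wedge u'\le\eta_N$ gives, for $u,u'\ge0$,
$$(u\wedge u')^q\le N^{-1-\lambda}\big(1+(uu')^s\,\eta_N^{-2s}\big).\tag{14}$$

If $\psi(v)\ne\psi(w)$, then either both bins lie in $J=I_0\cup I_1\cup I_2$, or one lies in $I_0\cup I_1$ and the other outside $J$. We treat these cases in turn.

**Step 2: both bins in $J$.** Use a Whitney covering of the off-diagonal part of $J\times J$. This consists of products $I\times I'$ of intervals whose distance is comparable to the length $d=N/m$ of the smallest interval containing both. There are $O(1/d)$ products for each dyadic range of $d$. Let $B$ be an interior square with that smallest interval as a row. It is at distance $\gtrsim1$ from the boundary.

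Put $u=N^{-\gamma Q}M_B(I)$ and $u'=N^{-\gamma Q}M^\circ_B(I')$. By (3), $q\le1$ and $\gamma q\ge g$,
$$\theta(I)\wedge\theta^\circ(I')\le(A_B\vee A_B^\circ)^q\,(u\wedge u')^q\le d^{gQ}\big(e^{gh_B}+e^{gh_B^\circ}\big)(u\wedge u')^q,$$
where $R_B$ and $R_B^\circ$ have been omitted. We obtain $F$ by inserting (14) and
$$(uu')^s\le N^{-2\alpha Q}\sum_{v\in I,\,w\in I'}e^{\alpha(h_v-h_B)+\alpha(h^\circ_w-h^\circ_B)}.$$
Factorisation applies to each term, by (C1) and $|v-w|\asymp d$. The last sum, with its prefactor, has mean $\lesssim\eta_N^{2s}$. By (C4) and (1), $d^{gQ}\,\mathbb Ee^{gh_B}\asymp d^2$. Hence $\mathbb EF\lesssim d^2N^{-1-\lambda}$.

As $\psi$ is Lipschitz, (13) shows that scale $d$ contributes
$$\preceq d^{-1}\cdot m\cdot d^2N^{-1-\lambda}\cdot d^2=m^{-\lambda}d^{2-\lambda}.$$
Since $\lambda\le1$, the sum over scales is $\preceq m^{-\lambda}$.

**Step 3: one bin outside $J$.** There are $O(\log m)$ products $I_j\times I_{j'}$ of this type, and in each the two intervals are at distance $\gtrsim1$. Apply (14) with $N=m$, $u=\theta(I_j)$ and $u'=\theta^\circ(I_{j'})$. Then bound $u^s$ and $u'^s$ by (4). By (5),
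$$\mathbb E\,T(I_j;c,\alpha)\asymp\eta_m^{\,s}\ d_{1j}^{\,c(Q-c)+1+\alpha^2/2-\alpha Q}.$$
If $\alpha=\sqrt2$, choose $c=\sqrt2$, so that the exponent of $d_{1j}$ is zero. Otherwise $Q=2$, and $c=1$ makes the exponent $(2-\alpha)^2/2\ge0$. Factorisation gives $\mathbb EF\lesssim m^{-1-\lambda}$. By (13), the total contribution is again $\preceq m^{-\lambda}$. $\square$

## 5 Fixed step size

In this section we prove Theorem 3.3. Let $\Lambda=\mathcal L/\mathcal Z$ be the density of $\nu$ with respect to $\mu$, and put $W_{ij}=N_{ij}^{-\zeta}M_{B_{ij}}(I_{ij})$.

### 5.1 Proof of part (i)

**Step 1.** We show that, for some $\delta\in(0,1)$,
$$\mathbb E\Lambda^{1+\delta}+\mathbb E\Lambda^{-\delta}\lesssim1.\tag{15}$$
Here $g=\gamma$ and $\zeta=\gamma Q-1$. Fix one interval $I_i=I_{ij_i}$ in each row, with corresponding $B_i,d_i,R_i,W_i$. By (3) and (4),
$$(m\theta(I_i))^{1+\delta}\le m\,T(I_i;b,\gamma)\,R_i^{1+\delta}\,(W_i/d_i)^\delta .$$
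Expanding the sums $T$ gives
$$\mathbb E\prod_i(m\theta(I_i))^{1+\delta}\lesssim\prod_id_i^{\beta-1-\delta}\cdot\operatorname*{average}_{x\in\prod_iI_i}\ \mathbb E_x\prod_iR_i^{1+\delta}W_i^\delta,$$
with $\mathbb P_x$ as in Step 2 of Lemma 4.1.

By (6), the shift $\varphi$ is bounded below. On $B_i$, the shift of $h-h_{B_i}$ is $\gamma\log_+(d_i/r_i)+O(1)$, which is also bounded below. By Lemma A.2(i), all moments of $R_i$ under $\mathbb P_x$ are therefore bounded.

The latter shift agrees up to $O(1)$ with that obtained by weighting with $e^{\gamma(h_{x_i}-h_{B_i})}$. So the average of $\mathbb E_xW_i^{2k\delta}$ is $\asymp\mathbb EW_i^{1+2k\delta}$. By Lemma A.2(ii), this is bounded if $1+2k\delta<2/\gamma^2$. A product of $2k$ nonnegative numbers is at most the sum of their $2k$-th powers, so the displayed average is bounded. Taking also $\delta<\beta-1$ and summing over $(j_1,\dots,j_k)$ by Minkowski's inequality, we obtain $\mathbb E(m^k\mathcal L)^{1+\delta}\lesssim1$.

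In the other direction,
$$m^k\mathcal L\ge\prod_{i\le k}\frac{M(I_{i1})}{m^\zeta}\cdot\Big(\frac{M(B_*)}{m^{\gamma Q}}\Big)^{n-k}\Big(\frac{M(V)}{m^{\gamma Q}}\Big)^{-n}.$$
The squares involved have side $\asymp1$. By (C4), Lemma A.2(i)–(ii) and Hölder's inequality, $\mathbb E(m^k\mathcal L)^{-\delta}\lesssim1$ for small $\delta$. Thus $\mathcal Z\asymp m^{-k}$, and (15) follows.

**Step 2.** By (15), $\mu(\Lambda<t)\lesssim t^\delta$. Hence $\mathrm{Acc}=\mathbb E[\Lambda\wedge\Lambda^\circ]\gtrsim1$.

For convergence we use a weak Poincaré argument (cf. Andrieu et al. 2022). Let $0\le f\le1$ and $u=P^rf$. Positivity of $P$ gives $\mathcal E(u)\le1/r$. The proposal has spectral gap $1-\rho$ in $L^2(\mu)$, so
$$(1-\rho)\mathrm{Var}_\mu u\le\tfrac12\mathbb E(u-u^\circ)^2\le t^{-1}\mathcal E(u)+\mu(\Lambda<t).$$
With $t=r^{-1/2}$, this gives $\mathrm{Var}_\mu u\lesssim r^{-\delta/2}$. By Hölder's inequality,
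$$|\mu(u)-\nu(f)|=\big|\mathbb E[\Lambda(u-\mu(u))]\big|\le\|\Lambda\|_{1+\delta}\,(\mathrm{Var}_\mu u)^{\delta/(1+\delta)}.$$
Taking the supremum over $f$ proves (i). $\square$

### 5.2 Proof of part (ii)

**Step 1.** Hypercontractivity (Nelson 1973) gives $\mathbb P(H\in A,H^\circ\in A)\le\mu(A)^{2/(1+\rho)}$. Integrating over the level sets of $\Lambda$, we find that for every $t>0$,
$$\mathrm{Acc}\le t+\mu(\Lambda>t)^{(1-\rho)/(1+\rho)}.\tag{16}$$
Moreover, $P$ is dominated by the sum of the proposal kernel and the identity. Hence $\mu P^r\le2^r\mu$, while $\nu(\Lambda\le t)\le t$. Both limits in (ii) therefore follow if $\Lambda\to0$ in $\mu$-probability.

**Step 2: $\tau>4\pi$.** Put $s=\sqrt2/\gamma<1$. Apply (4) and (5) with both parameters equal to $\sqrt2$. This gives $\mathbb E\mathcal L^s\preceq m^{k(2-\sqrt2Q)}$, and hence
$$\mathbb E\Lambda^s\preceq m^{-k\delta},\qquad\delta=s\big(\gamma(Q-\sqrt2)-1\big)>0 .$$
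For $t=m^{-k\delta/2}$, Markov's inequality gives $\mu(\Lambda>t)\preceq t$. By (16), $\mathrm{Acc}\preceq m^{-k\delta(1-\rho)/4}$.

**Step 3: $\tau=4\pi$.** Now $\zeta=2$ and $\gamma Q=3$. We have
$$m^{-2}M(S_i)=\sum_jd_{ij}^2\,e^{\gamma h_{B_{ij}}}W_{ij}.$$
By the Cauchy–Schwarz inequality, (C2) and Lemma A.2(ii),
$$\mathbb E\big(m^{-2}M(S_i)\big)^{1/4}\lesssim\sum_jd_{ij}^{1/4}\big(\mathbb EW_{ij}^{1/2}\big)^{1/2}\to0 .$$
Since $m^3/M(V)$ is tight, $m^k\mathcal L\to0$ in probability. It remains to show that $\mathcal Z\gtrsim m^{-k}$.

For $x\in\prod_iI_{i1}$, let $\tilde{\mathbb P}$ have density proportional to $e^{\gamma\sum_ih_{x_i}}$. Then
$$\mathbb E\mathcal L_x\gtrsim m^{-2k}\,\tilde{\mathbb E}\big[(m^{-3}M(B_*))^{n-k}\,(m^{-3}M(V))^{-n}\big].$$
The shift multiplies $e^{\gamma h_v}$ by a factor $\asymp r^{-2}$, where $r=m^{-1}\vee\min_i|v-x_i|$. So $m^3/M(B_*)$ remains tight.

Also, $m^{-3}M(V)$ under $\tilde{\mathbb P}$ is stochastically bounded by a constant times a sum, over $i$ and dyadic $r$, of terms $r\,e^{\gamma h_B}N^{-3}M_B(B)$. Here $B$ has side $\asymp r$ and $h$ has the prior law. By (C4) and Lemma A.2(i), each term has $p$-th moment $\lesssim r^{p-Cp^2}$ for $p\le1/4$. For small $p$ these bounds are summable, so $m^{-3}M(V)$ is tight as well. Thus $\mathbb E\mathcal L_x\gtrsim m^{-2k}$, and summing over $x$ gives the claim. $\square$

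### 5.3 Proof of part (iii)

Choose $x\in\prod_iI_{i1}$. Consider the state $H$ equal to $2\log m$ at $x_1,\dots,x_k$ and zero elsewhere. It has $\mathcal L(H)\gtrsim1$.

A proposal from this state satisfies $\theta^\circ_v\le e^{\rho H_v}\theta'_v$, where $\theta'$ follows the LNGL-prior with parameter $(1-\rho^2)\tau$. Apply Lemma 4.1(a) and (9) with that parameter. The acceptance probability at $H$ is then
$$\preceq(m^{-1}+m^{2\rho-2})^k .$$
This probability is continuous in the state. Testing with indicators of shrinking balls around $H$ shows that it bounds the gap from above. $\square$

## 6 Discussion

Our results concern the pCN update at fixed $\tau$. JMP alternate it with an update of $\tau$, under a standard exponential prior. That prior gives mass $e^{-4\pi}$, about $3.5\cdot10^{-6}$, to the region where the acceptance rate degenerates, which is in line with their experiments. We have not analysed the joint chain. Moves in $\tau$ might act as a form of tempering and help it cross the barrier.

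Theorem 3.2 identifies the exponent, but not the factor $m^{o(1)}$ or its dependence on $n$. In particular, we have not shown that the optimal relaxation time is of logarithmic order when $\tau<4\pi$. The exponents in Theorem 3.3 are not claimed to be sharp.

## A Technical proofs

**A.1 Lemma.** *Let $\sigma$ range over the four maps $(v_1,v_2)\mapsto(\pm v_1,\pm v_2)$, and measure distances on $\mathbb R^2/(2\mathbb Z)^2$. For all squares $B,B'$,*
$$\mathrm{Cov}(h_B,h_{B'})=\sum_\sigma\log\frac1{D(B,\sigma B')}+O(1).\tag{17}$$
*In particular, (C1)–(C4) hold.*

*Proof.* On vectors with mean zero, the covariance of $h$ is $2\pi(L+m^{-4}I)^{-1}$. The nonzero eigenvalues of $L$ are at least $4m^{-2}$. So the covariance differs from $2\pi L^+$ by $O(1)$ in operator norm, where $L^+$ is the pseudo-inverse.

By reflection, $L^+(v,w)=\sum_\sigma\mathsf G(v,\sigma w)$, where $\mathsf G$ is the pseudo-inverse of the Laplacian on the $2m\times2m$ discrete torus. We use the classical estimate
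$$2\pi\,\mathsf G(v,w)=-\log\big(\mathrm{dist}(v,w)\vee m^{-1}\big)+O(1).$$
It follows by integrating the heat kernel, using the local limit theorem up to time $m^2$ and the spectral gap afterwards. This gives (17) for single bins. Averaging gives the general case, because the logarithm is locally integrable.

For (C1), note that $D(v,\sigma B')\ge c_0d$ when $\sigma$ is not the identity, so these terms cancel up to $O(1)$. For (C2), $B_{ij}$ is within $O(d_{ij})$ of the left side and at distance $\gtrsim1$ from the other sides. Thus two terms of (17) contribute equally, up to $O(1)$, and the other two are bounded. Claim (C3) follows from $\mathrm{dist}(v,\sigma w)\ge|v-w|$, and (C4) is immediate. $\square$

**A.2 Lemma.** *Let $B$ be a square of $N\times N$ bins. Whenever a row $I$ of $B$ appears, assume that $B$ is interior.*

*(i) If $\gamma<2$, then $\mathbb E(N^{-\gamma Q}M_B(B))^{1/2}\lesssim1$. If $B$ is interior, each negative moment of $N^{-\gamma Q}M_B(B)$ is also bounded.*

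*(ii) Put $W=N^{-\zeta}M_B(I)$. If $\gamma<\sqrt2$, then $\mathbb EW^q\lesssim1$ for each real $q<2/\gamma^2$. If $\gamma=\sqrt2$, then $\mathbb EW\lesssim1$, and $\mathbb EW^{1/2}\to0$ as $N\to\infty$.*

*(iii) For all $\gamma,\varepsilon>0$ there is a $c>0$ such that $\mathbb P(M(B)>m^\varepsilon N^{\gamma Q})\le m^{-c}$ and $\mathbb P(M(I)>m^\varepsilon N^\zeta)\le m^{-c}$.*

*(iv) For all $\gamma,\varepsilon,K>0$ and interior $B$, $\ \mathbb P(M_B(B)<m^{-\varepsilon}N^{\gamma Q})\le m^{-K}$.*

*Proof.* **Step 1: comparison with known results.** Kahane's inequality states that, for convex $F$ and nonnegative weights $p_v$, the mean of $F(\sum_vp_ve^{X_v-\mathrm{Var}\,X_v/2})$ increases when the covariance of the centred Gaussian vector $X$ increases entrywise. A bounded discrepancy between two covariances is absorbed by adding one independent Gaussian variable of bounded variance to all coordinates.

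By (C1), $h-h_B$ on an interior square has covariance $\log(d/(|v-w|\vee m^{-1}))+O(1)$. After rescaling, it can therefore be compared with a logarithmically correlated field cut off at scale $1/N$. For the continuum chaos of such a field, the following facts are known (Rhodes and Vargas 2014, Theorems 2.10–2.12).

* For $\gamma<2$, the mass of a square has all negative moments.
* For $\gamma<\sqrt2$, the mass of a segment has all moments of real order $q<2/\gamma^2$.
* For $\gamma=\sqrt2$, the approximating masses of a segment have constant mean and tend to zero.

In the first two cases the approximating masses are conditional expectations of the limit, so Jensen's inequality bounds their moments. Kahane's inequality for power functions now gives (ii) and the second part of (i). The latter implies (iv) for $\gamma<2$.

For $\gamma\ge2$, claim (iv) is trivial if $N^{2\gamma}\le m^\varepsilon$, since $M_B(B)\ge1$. Otherwise, compare with the zero-boundary free field on a box of side $3N$, restricted to the central square and normalised to have the above covariance. For each $\eta>0$, its maximum exceeds $(2-\eta)\log N$ outside an event of probability $e^{-c(\log N)^2}$ (Bolthausen, Deuschel and Giacomin 2001; Daviaud 2006, Theorem 1.3 and Lemma 2.1). Kahane's inequality for a decreasing exponential gives
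$$\mathbb E\exp\big(-m^\varepsilon N^{-2\gamma}M_B(B)\big)\le e^{-c'(\log m)^2},$$
and (iv) follows by Markov's inequality.

**Step 2: the first part of (i).** We use fractional moments near the boundary, as do Huang, Rhodes and Vargas (2018) for the disk. Corners need to be included here.

Classify the bins of $B$ by their distances to the nearest vertical and horizontal sides of $[0,1]^2$, each truncated above at $d$. Consider the class where these distances are of order $2^{-p}d$ and $2^{-q}d$. By symmetry, assume $p\ge q\ge0$. This class is covered by $O(2^{p-q})$ interior squares $B'\subset B$ of side $\asymp2^{-p}d$. By (17),
$$\mathrm{Var}(h_{B'}-h_B)\le\sum_\sigma\log_+\frac d{D(B',\sigma B')}+O(1)\le2(p+q)\log2+O(1).$$

Let $s\in(1/2,1)$. By (C1), weighting with $e^{s\gamma(h_{B'}-h_B)}$ shifts $h-h_{B'}$ on $B'$ by $O(1)$. Jensen's inequality then gives
$$\mathbb E\,M_B(B')^s\lesssim2^{s^2\gamma^2(p+q)}\,(2^{-p}N)^{s\gamma Q}.$$
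By subadditivity and $\gamma Q=2+\gamma^2/2$,
$$\mathbb E\big(N^{-\gamma Q}M_B(B)\big)^s\lesssim\sum_{p\ge q\ge0}2^{(p-q)(2s-1)(s\gamma^2/2-1)}\ 2^{qs(2s\gamma^2-\gamma Q)}.$$
Since $\gamma<2$, this sum converges when $s$ is sufficiently close to $1/2$.

**Step 3: part (iii).** By (C4), $e^{\gamma h_B}\le m^{\varepsilon/2}$ outside an event of polynomially small probability. For $\gamma'\le\gamma$,
$$M_B(A)\le\Big(\sum_{v\in A}e^{\gamma'(h_v-h_B)}\Big)^{\gamma/\gamma'}.$$
For $A=B$, apply (i) and Markov's inequality, taking $\gamma'=\gamma$ if $\gamma<2$ and $\gamma'<2$ close to $2$ otherwise. For $A=I$, take $\gamma'=\gamma\wedge\sqrt2$. The inner sum then has mean $\asymp N^{1+\gamma'^2/2}=N^{\zeta\gamma'/\gamma}$, and Markov's inequality finishes the proof. $\square$
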